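# Minimizing a Separable Concave Function with Supermodular Covering Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider covering constraints $x(X)\ge d(X)$ on $n$ nonnegative variables whose feasible region is a contra-polymatroid, and let $\mathcal B$ be the family of sets that define its facets. We show that a separable monotone concave function $F$ can be minimized over this region in time polynomial in $n$ and $|\mathcal B|$, given oracles for $F$ and for the supermodular function of the region. The algorithm evaluates $F$ at most $1+\sum_{X\in\mathcal B}(|X|-1)$ times. For every facet family with a non-singleton member, this number is exactly optimal among deterministic algorithms, in the worst case over demands and costs. Laminar constraints, solved by Sakashita, Makino and Fujishige, are a special case.

We then treat source location and local edge-connectivity augmentation in undirected networks with such costs. If the largest requirement is at most $\alpha$ times the smallest, both problems are solvable with $n^{\lceil2\alpha\rceil}$ evaluations and in polynomial time for fixed $\alpha$. For every fixed $\alpha\ge1$, deterministic algorithms need $\Omega(n^{\lceil2\alpha\rceil})$ evaluations.

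## 1 Introduction

Let $V$ be a set of $n$ elements, $\mathcal F$ a family of nonempty subsets of $V$, and $d:\mathcal F\to\mathbb R_+$. Writing $x(X)=\sum_{v\in X}x(v)$, we study the problem

$$
\begin{array}{lll}
\text{Minimize}& F(x)=\sum_{v\in V}f_v(x(v))\\
\text{subject to}& x(X)\ge d(X)&(X\in\mathcal F),\\
&x(v)\ge0&(v\in V).
\end{array}\tag{1}
$$

Each $f_v:\mathbb R_+\to\mathbb R_+$ is nondecreasing and concave, with $f_v(0)=0$. A jump at $0$ is allowed, so setup costs are included. We call such an $F$ *admissible*.

Problem (1) contains vertex cover. For laminar $\mathcal F$, Sakashita, Makino and Fujishige [17] solved it with $O(n^2)$ evaluations of $F$ and proved that this order is necessary. Since the extreme sets of an undirected network are laminar [19], they obtained algorithms for source location and edge-connectivity augmentation with concave costs and a uniform requirement.

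Non-uniform requirements destroy laminarity. As Frank [8] showed, the feasible region is still a *contra-polymatroid*, which means that it is defined by a supermodular function. Linear costs can therefore be minimized greedily. This raises the question of when concave costs are tractable on a contra-polymatroid.

We answer it in terms of facets. For a family $\mathcal B$, put
$$\theta(\mathcal B)=1+\sum_{X\in\mathcal B}(|X|-1).$$
If the feasible region is a contra-polymatroid with facet family $\mathcal B$, then $\theta(\mathcal B)$ evaluations suffice (Theorem 6). The algorithm finds $\mathcal B$ by itself. In particular, (1) is solvable in polynomial time whenever its constraints are listed explicitly and define a contra-polymatroid. Conversely, every facet family with a non-singleton member carries demands that force $\theta(\mathcal B)$ evaluations on any deterministic algorithm (Theorem 8).

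For networks we prove an extension of the laminarity of extreme sets. Suppose that the requirements differ by a factor of at most $\alpha$. If $m$ facet sets share an element and none is covered by the others, then $m<2\alpha$ (Theorem 13). The case $\alpha=1$ is laminarity. This leads to the last row of Table 1.

**Table 1.** Worst-case number of evaluations of an admissible $F$ by deterministic algorithms.

| Constraints | Sufficient | Necessary |
|---|---|---|
| Laminar [17] | $O(n^2)$ | $\Omega(n^2)$ |
| Contra-polymatroids with a given facet family $\mathcal B$, not all singletons | $\theta(\mathcal B)$ | $\theta(\mathcal B)$ |
| Undirected source location or augmentation, fixed ratio $\alpha\ge1$ | $n^{\lceil2\alpha\rceil}$ | $\Omega(n^{\lceil2\alpha\rceil})$ |

Earlier work on non-uniform requirements concerns linear node costs [8] or pure setup costs. With setup costs, undirected source location is polynomial if the costs or the demands are uniform [1], or if the data are integral and the demands are at most three [14]. In general it is strongly NP-hard [18]. A bounded ratio of requirements was used in [3] to approximate capacitated network design.

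Our facet bound is related to the counting of near-minimum cuts [12]. Cong and Xu [6] recently proved that $O(n^{\lceil2\alpha\rceil-1})$ cuts have value strictly below $\alpha$ times the minimum. This gives the order of our bound when the network's edge-connectivity already reaches the smallest requirement. We make no such assumption, and exponentially many cuts may be deficient.

Several of our tools have precedents. Choosing a root and recursing on the remaining pieces is the scheme used for optimal search trees [13]. The hard polyhedra in Theorem 8 come from nestohedra [16], and our lower bounds use the perturbation argument of [17]. Theorem 13 adapts an uncrossing potential of Kamidoi, Yoshida and Nagamochi [11] and Chandrasekaran and Chekuri [4]. Beideman, Chandrasekaran and Wang [2] used that potential to encode near-minimum cuts by few vertices.

Section 2 collects basic facts, and Section 3 describes the network problems. Section 4 treats general contra-polymatroids, and Section 5 treats networks.

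## 2 Definitions and Preliminaries

Let $\rho:2^V\to\mathbb R_+$ satisfy $\rho(\emptyset)=0$ and be *supermodular*:
$$\rho(X)+\rho(Y)\le\rho(X\cap Y)+\rho(X\cup Y).$$
Such a function is nondecreasing. Its *contra-polymatroid* is
$$Q=\{x\in\mathbb R^V\mid x(X)\ge\rho(X)\ \ (X\subseteq V)\}.$$
For example, (1) defines a contra-polymatroid if, for all intersecting $X,Y\in\mathcal F$, the sets $X\cap Y$ and $X\cup Y$ belong to $\mathcal F$ and $d$ satisfies the supermodular inequality on them [9]. This holds trivially for laminar families.

An ordering $\pi=(v_1,\dots,v_n)$ of $V$ has the *greedy vector*
$$x^\pi(v_i)=\rho(\{v_1,\dots,v_i\})-\rho(\{v_1,\dots,v_{i-1}\}).$$
By Edmonds' theorem [7, 10], $Q$ is the sum of $\mathbb R_+^V$ and the convex hull of the greedy vectors. Hence $\rho(X)=\min\{x(X)\mid x\in Q\}$, and every nondecreasing concave function attains its minimum over $Q$ at a greedy vector.

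A set $A\subseteq U$ *separates* $U$ if $\rho(A)+\rho(U-A)=\rho(U)$. A nonempty set is *inseparable* if no nonempty proper subset separates it. Let $\mathcal B$ be the family of inseparable sets; it contains all singletons. The maximal inseparable subsets of $U$ are its *components*, and $\mathcal C(U)$ denotes their family. The next three lemmas are standard in substance (see [7, 10]).

**Lemma 1.** *The components of $U$ partition $U$, and*
$$\rho(W)=\sum_{C\in\mathcal C(U)}\rho(W\cap C)\qquad(W\subseteq U).\tag{2}$$
*The union of two intersecting inseparable sets is inseparable.*

*Proof.* Let $A$ separate $U$ and let $W\subseteq U$. Add the inequalities
$$\rho(W)+\rho(A)\le\rho(W\cap A)+\rho(W\cup A),\qquad
\rho(W\cup A)+\rho(U-A)\le\rho(W-A)+\rho(U).$$
This gives $\rho(W)\le\rho(W\cap A)+\rho(W-A)$, and supermodularity gives equality.

Now split $U$ repeatedly until every part is inseparable. Then (2) holds for these parts, so each inseparable subset of $U$ lies in one part. The parts are therefore the components. For the last assertion, take $U$ to be the union of the two sets. □

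**Lemma 2.** *The facets of $Q$ are given by the inequalities $x(X)\ge\rho(X)$ with $X\in\mathcal B$.*

*Proof.* Since $Q$ is full-dimensional, it suffices to identify the irredundant inequalities. The inequality of a separable set is the sum of two others.

Conversely, suppose that the inequality of a nonempty $X$ is redundant. By Farkas' lemma, the incidence vector of $X$ is a nonnegative combination $\sum\lambda_W\chi_W$ over nonempty proper subsets $W$ of $X$, with $\sum\lambda_W\rho(W)\ge\rho(X)$. Fix $W$ with $\lambda_W>0$. Let $x$ be the greedy vector of an ordering that begins with $X-W$ and continues with $W$. The equality $x(X)=\rho(X)$ forces $x(W)=\rho(W)$. As $x(W)=\rho(X)-\rho(X-W)$, the set $W$ separates $X$. □

We therefore call $\mathcal B$ the *facet family*. If $Q$ is the feasible region of (1), then every non-singleton member of $\mathcal B$ belongs to $\mathcal F$.

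A *lowering step* decreases one coordinate of a point of $Q$ as far as feasibility permits.

**Lemma 3.** *The components of a set can be found from $O(n^2)$ values of $\rho$. If $Q$ is the feasible region of (1), a value of $\rho$ can be found by at most $n$ lowering steps.*

*Proof.* By Lemma 1, the components of $W+v$ that avoid $v$ are the components of $W$ that separate $W+v$. The remaining elements form the component of $v$. Adding elements one at a time proves the first claim.

To find $\rho(U)$, start with every coordinate equal to $1+n\max d$, which exceeds $\rho(V)$. Lower the coordinates in $U$ in turn. Afterwards each $v\in U$ lies in a *tight* set $Y$, that is, one with $x(Y)=\rho(Y)$. Tight sets are contained in $U$ by the choice of the starting point, and they are closed under union by supermodularity. Hence $x(U)=\rho(U)$. □

## 3 Applications of the Covering Problem

Let $G=(V,E)$ be an undirected graph with $n\ge2$ and capacities $u:E\to\mathbb Q_+$. Let $\kappa(X)$ be the total capacity of the edges leaving $X$. All requirements below are nonnegative rationals, and a maximum over the empty set is $0$.

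### 3.1 Source Location

Each vertex $v$ has a demand $r(v)$. We seek supplies $x$ of minimum cost $F(x)$ such that each $v$, considered separately, can receive $r(v)$ units through the network. By the max-flow min-cut theorem, the constraints are $x\ge0$ and
$$x(X)\ge R(X)-\kappa(X)\qquad(X\subseteq V),\tag{3}$$
where $R(X)=\max_{v\in X}r(v)$.

### 3.2 Local Edge-connectivity Augmentation

Each pair of vertices has a requirement $r(v,w)$. We add edges with nonnegative capacities so that the maximum flow between $v$ and $w$ becomes at least $r(v,w)$. The cost is $F(x)$, where $x(v)$ is the new capacity incident to $v$. This vector satisfies (3) with $R(X)=\max\{r(v,w)\mid v\in X,\ w\notin X\}$.

Conversely, let a rational $x\ge0$ satisfy (3). Join a new vertex to each $v$ with capacity $x(v)$, and scale all capacities to even integers. Mader's theorem [15, 8] states that a vertex of even degree with no incident cut edge can be split off completely, preserving all local edge-connectivities among the other vertices. This yields an augmentation with degrees at most $x$, and it can be carried out in polynomial time [8]. So the problem reduces to minimizing $F$ subject to (3).

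### 3.3 The Common Formulation

**Theorem 4** (Frank [8]). *In both problems, the nonnegative solutions of (3) form a contra-polymatroid. Its function $\rho(U)$ is the maximum of $\sum_i(R(X_i)-\kappa(X_i))$ over all families of disjoint subsets $X_i$ of $U$, including the empty family.*

The source location case follows from the augmentation case. Add an isolated vertex $o$ with $r(v,o)=r(v)$, set the other requirements to zero, and restrict $\rho$ to subsets of $V$.

Let $K$ be the largest requirement, and put
$$k=\min_{\emptyset\ne X\subsetneq V}\max\{R(X),\kappa(X)\}.\tag{4}$$
For $\alpha\ge1$, an instance has *ratio at most $\alpha$* if $k>0$ and $K\le\alpha k$. This holds if all requirements are positive and within a factor $\alpha$ of one another. It also holds if $G$ has edge-connectivity $\lambda>0$ and the requirements are arbitrary numbers in $[0,\alpha\lambda]$.

## 4 The General Supermodular Case

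### 4.1 Structure of Optimal Solutions

For $v\in X$, write $\delta(X,v)=\rho(X)-\rho(X-v)$. Orderings of a subset $U$ have greedy vectors in $\mathbb R^U$, and we let $\operatorname{opt}(U)$ be their least cost. The optimal value over $Q$ is $\operatorname{opt}(V)$.

**Lemma 5.** *For every $U\subseteq V$ we have $\operatorname{opt}(U)=\sum_{C\in\mathcal C(U)}\operatorname{opt}(C)$. For $X\in\mathcal B$,*
$$\operatorname{opt}(X)=\min_{v\in X}\Big\{f_v(\delta(X,v))+\sum_{C\in\mathcal C(X-v)}\operatorname{opt}(C)\Big\}.\tag{5}$$

*Proof.* By (2), the greedy vector of an ordering of $U$ restricts on each component to the greedy vector of the induced ordering. The induced orderings can be chosen independently, which proves the first formula.

If $v$ is last in an ordering of $X$, it receives $\delta(X,v)$, and the other coordinates form an arbitrary greedy vector of $X-v$. The first formula, applied to $X-v$, now gives (5). □

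Thus the recursion has one state per facet. To save evaluations, we rewrite it in terms of differences. Fix a *reference ordering* of $V$. Let $b(U)$ be the cost of the greedy vector of $U$ in this ordering, and put
$$g(X)=\operatorname{opt}(X)-b(X),\qquad c(X,v)=f_v(\delta(X,v))+b(X-v)-b(X).$$
Since $b$ is also additive over components, (5) becomes
$$g(X)=\min_{v\in X}\Big\{c(X,v)+\sum_{C\in\mathcal C(X-v)}g(C)\Big\},\tag{6}$$
with the same minimizers.

An *$X$-ordering* is an ordering of $V$ that begins with the elements of $X$ in reference order. For an $X$-ordering $\pi$ and $v\in X$, obtain $\pi_v$ by moving $v$ to the end of this initial block. The two greedy vectors agree outside $X$, so
$$c(X,v)=F(x^{\pi_v})-F(x^\pi).\tag{7}$$

### 4.2 An Algorithm Polynomial in the Number of Facets

A *record* consists of an inseparable set $X$, an $X$-ordering $\pi$, and the value $F(x^\pi)$.

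Suppose that $\sigma$ is a $U$-ordering and $C\in\mathcal C(U)$. Moving $C$ to the front, without changing relative orders otherwise, gives a $C$-ordering. By (2) its greedy vector is still $x^\sigma$. Hence, once $F(x^\sigma)$ is known, we can *derive* a record for $C$ without a new evaluation.

**Algorithm FACETS**

**Step 0.** Evaluate $F$ at the greedy vector of the reference ordering. Derive records for the components of $V$.

**Step 1.** While there is an unprocessed record $(X,\pi,F(x^\pi))$, process it by doing the following for each $v\in X$.

- **(1-I)** Evaluate $F(x^{\pi_v})$, unless $\pi_v=\pi$. Compute $c(X,v)$ by (7).
- **(1-II)** Find $\mathcal C(X-v)$. From $\pi_v$, derive a record for each of these components that has none yet.

**Step 2.** For the recorded sets $X$ in order of increasing size, compute $g(X)$ and a minimizer $\beta(X)$ in (6).

**Step 3.** Starting with the components $X$ of $V$, set $x^*(\beta(X))=\delta(X,\beta(X))$ and recurse on the components of $X-\beta(X)$. Output $x^*$.

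**Theorem 6.** *Let $Q$ be a contra-polymatroid with facet family $\mathcal B$, and let $F$ be admissible. Algorithm FACETS minimizes $F$ over $Q$ using at most $\theta(\mathcal B)$ evaluations of $F$, $O(n^3|\mathcal B|)$ evaluations of $\rho$, and $|\mathcal B|\,n^{O(1)}$ other operations. The output is integral if $\rho$ is.*

*In particular, if the constraints of (1) are listed explicitly and define a contra-polymatroid, then (1) is solvable with a number of operations and evaluations polynomial in $n$ and $|\mathcal F|$.*

*Proof.* Every set needed in (6) is recorded, so correctness follows from Lemma 5. The output is a greedy vector, which gives integrality.

Each inseparable set $X$ is processed at most once. It costs $|X|-1$ evaluations of $F$, because $\pi_v=\pi$ for its last element. Step 0 costs one more. There are at most $n|\mathcal B|$ pairs $(X,v)$, and each needs $O(n^2)$ values of $\rho$ by Lemma 3.

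For an explicit list, $|\mathcal B|\le|\mathcal F|+n$, and a lowering step is a scan of the list. □

The proof only requires $F$ to be nondecreasing, concave, and equal to a separable function on the greedy vectors. This covers the "laminar sum" costs of [17]. Indeed, suppose $V$ is partitioned into blocks, none of which is split by a member of $\mathcal F$, and $F$ is a sum of nondecreasing concave functions of the blocks. Supply can be moved freely within a block. Hence $\rho(U)=\rho(U-v)$ whenever $U$ misses an element of the block of $v$. A greedy vector thus has at most one positive coordinate per block, and $F$ is separable on such vectors.

### 4.3 The Exact Lower Bound When $F$ Is Given by an Oracle

In our lower bounds the algorithm knows the constraints, may query $F$ anywhere in $\mathbb R_+^V$, and has unlimited computing time. The following lemma isolates the perturbation idea of [17].

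**Lemma 7.** *Suppose that a deterministic algorithm minimizes every admissible function over $Q$. Let $F$ and $F\pm\varepsilon\psi$ be admissible for some $\varepsilon>0$. If $\psi$ vanishes at every point queried on input $F$, then $\psi$ is constant on the minimizers of $F$.*

*Proof.* The algorithm receives the same answers on $F$ and on $F^\pm=F\pm\varepsilon\psi$, so it returns the same point $x$. If $y$ and $z$ minimize $F$ and $\psi(y)<\psi(z)$, then
$$2F(x)=F^+(x)+F^-(x)\le F^+(y)+F^-(z)<2\min_QF,$$
a contradiction. □

Call a function on $\mathbb R_+$ *polygonal* if it vanishes at $0$, is continuous and piecewise linear, and has finitely many slopes, all positive and strictly decreasing. The *hat* at one of its positive breakpoints equals $1$ there and $0$ at the origin and the other breakpoints. It is linear between these points and constant after the last one. Adding a sufficiently small linear combination of hats keeps a function polygonal.

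A *building set* on $V$ is a family of nonempty sets that contains the singletons and the union of any two intersecting members [16]. By Lemma 1, every facet family is a building set.

**Theorem 8.** *Let $\mathcal B$ be a building set with a non-singleton member. There is an integral contra-polymatroid with facet family $\mathcal B$ on which every deterministic algorithm for admissible costs needs at least $\theta(\mathcal B)$ evaluations in the worst case.*

*Proof.* List $\mathcal B$ as $Y_1,\dots,Y_N$ in order of nondecreasing size, and define
$$\rho(U)=\sum_{j:\,Y_j\subseteq U}256^j.$$
Each term is supermodular. A member of $\mathcal B$ is inseparable because any nontrivial bipartition of it loses its own term. Any other nonempty set is separated by a maximal member of $\mathcal B$ inside it. So the facet family is $\mathcal B$.

We first construct costs for which all greedy vectors are optimal. For $v\in X\in\mathcal B$, we have the first formula below, and we prescribe the second:
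$$\delta(X,v)=\sum_{j:\,v\in Y_j\subseteq X}256^j,\qquad
f_v(\delta(X,v))=\sum_{j:\,v\in Y_j\subseteq X}16^j.\tag{8}$$
For $X=Y_i$, these numbers lie in $[256^i,2\cdot256^i)$ and $[16^i,2\cdot16^i)$. Thus, for fixed $v$, distinct sets $X$ give distinct arguments.

Consider the segment that reaches the point of $Y_i$ from the preceding prescribed point, or from the origin. Its horizontal and vertical increments lie strictly within a factor $2$ of $256^i$ and $16^i$. Its slope therefore lies in $(16^{-i}/4,\ 4\cdot16^{-i})$. These intervals are disjoint and decrease with $i$. Hence (8) extends to a polygonal function $f_v$ whose breakpoints are the numbers $\delta(X,v)$.

In an ordering $\pi$, let $U$ be the initial segment ending at $v$, and let $X$ be the component of $U$ containing $v$. Then $x^\pi(v)=\delta(X,v)$. By (8), the cost at $v$ is the sum of $16^j$ over the sets $Y_j$ whose last element in $\pi$ is $v$. So $F(x^\pi)=\sum_j16^j$ for every $\pi$, and all greedy vectors are optimal.

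Let $P$ be the set of pairs $(X,v)$ such that $v\in X\in\mathcal B$ and $v$ is not last in $X$ in the reference ordering. Then $|P|=\theta(\mathcal B)-1\ge1$. Let $h_{X,v}(x)$ be the hat of $f_v$ at $\delta(X,v)$, applied to $x(v)$.

Suppose that an algorithm makes at most $|P|$ queries on $F$. Some combination
$$\psi=\lambda F+\sum_{(X,v)\in P}\varphi_{X,v}h_{X,v},$$
with coefficients not all zero, vanishes at all the queries. We may assume $\varphi\ne0$. Otherwise $F$ vanishes at all the queries, so each of them is the origin, and a single hat can serve as $\psi$. The functions $F\pm\varepsilon\psi$ are admissible for small $\varepsilon$.

Choose $(X,v)$ with $\varphi_{X,v}\ne0$, and take an $X$-ordering $\pi$. In $\pi$, each element of $X$ is the reference-last element of its initial segment, so it activates no hat indexed by $P$. The same is true of the elements of $X-v$ in $\pi_v$, while $v$ activates exactly $h_{X,v}$. The two greedy vectors agree outside $X$ and have the same cost. Therefore
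$$\psi(x^{\pi_v})-\psi(x^\pi)=\varphi_{X,v}\ne0,$$
contradicting Lemma 7. □

Since $|\mathcal B|-n<\theta(\mathcal B)\le n|\mathcal B|$, Theorems 6 and 8 give a dichotomy.

**Corollary 9.** *Fix a class of building sets, and consider all contra-polymatroids whose facet families belong to it. With $\rho$ and an admissible $F$ given by oracles, the minimization problem has a deterministic algorithm with polynomially many operations and queries if and only if the families in the class have size polynomial in $n$.*

## 5 The Network Case

### 5.1 Structure of the Facets

Call sets $X_1,\dots,X_m$ a *bundle* if they have a common element and each *private part*
$$A_i=X_i-\bigcup_{j\ne i}X_j$$
is nonempty. The *width* of a contra-polymatroid is the largest size of a bundle of inseparable sets. The width is one exactly when $\mathcal B$ is laminar.

**Lemma 10.** *A contra-polymatroid of width $\omega$ satisfies $\theta(\mathcal B)\le\sum_{X\in\mathcal B}|X|\le n^{\omega+1}$.*

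*Proof.* Let $z\in X\in\mathcal B$. Choose an inclusionwise minimal $S\subseteq V-X$ such that $X$ is a component of $V-S$. Such a set exists, since $V-X$ has this property.

For $s\in S$, let $X_s$ be the component of $(V-S)+s$ containing $z$. It contains $X$ properly, by minimality of $S$. It must therefore contain $s$, and so $X_s\cap S=\{s\}$. The sets $X_s$ form a bundle, whence $|S|\le\omega$.

The pair $(z,S)$ determines $(z,X)$. For each $z$, the set $V-z$ has at most $n^\omega$ subsets of size at most $\omega$. □

For the rest of this subsection, $\rho$ is the function of Theorem 4. As $\rho(A)\ge\max\{0,R(A)-\kappa(A)\}$, we have
$$\kappa(A)+\rho(A)\ge k\qquad(\emptyset\ne A\subsetneq V).\tag{9}$$

**Lemma 11.** *Let $X$ be inseparable with $|X|\ge2$. Then $\rho(X)=R(X)-\kappa(X)$. Moreover, $X$ has an element $a$, called its anchor, such that*
$$\kappa(Y)>\kappa(X)+\rho(X-Y)\qquad(a\in Y\subsetneq X).\tag{10}$$

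*Proof.* Inseparability gives $\rho(X)>0$. A maximizing family in Theorem 4 cannot contain a nonempty proper subset of $X$, since that subset would separate $X$. This proves the first assertion, and also shows $R(X)>0$.

Let $a$ be a vertex attaining $R(X)$, or the end in $X$ of a pair attaining $R(X)$. For $a\in Y\subsetneq X$ we have $R(Y)\ge R(X)$. Hence
$$R(X)-\kappa(X)>\rho(Y)+\rho(X-Y)\ge R(X)-\kappa(Y)+\rho(X-Y).\qquad\square$$

Fix an anchor for each such set. In a bundle of two or more sets, every set has at least two elements.

**Lemma 12.** *In a bundle of three inseparable sets, one of the anchors lies in all three sets.*

*Proof.* Let $a_i$ be the anchor of $X_i$. If $a_i\notin X_j$ and $a_j\notin X_i$, then (10) gives
$$\kappa(X_i-X_j)+\kappa(X_j-X_i)>\kappa(X_i)+\kappa(X_j),$$
contrary to the posimodularity of cut functions. So for each pair, one of the two anchors lies in both sets.

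Suppose that no anchor lies in all three sets. Then each anchor serves exactly one pair. After renumbering, and with indices modulo $3$,
$$a_i\in Y_i:=(X_i\cap X_{i+1})-X_{i+2}.$$
By (10), $\sum_i\kappa(Y_i)>\sum_i\kappa(X_i)$. However, the $Y_i$ are disjoint, an edge leaving one of them leaves at least one $X_j$, and an edge joining two of them leaves two of the $X_j$. This gives the opposite inequality. □

**Theorem 13.** *For a source location or augmentation instance of ratio at most $\alpha$, the contra-polymatroid has width at most $\lceil2\alpha\rceil-1$.*

*Proof.* Let $X_1,\dots,X_m$ be a bundle of inseparable sets. We show that $m<2\alpha$, which is clear for $m=1$. Let $m\ge2$. Using Lemma 12, we can choose $X_m,X_{m-1},\dots,X_3$ in turn so that, for $j\ge3$, the anchor of $X_j$ lies in at least two of $X_1,\dots,X_{j-1}$.

At stage $j$, label each vertex according to its membership in $X_1,\dots,X_j$. The label is $0$ if the vertex lies in none of these sets, $i$ if it lies only in $X_i$, and $*$ if it lies in at least two. Measure distances between labels in the complete bipartite graph with sides $\{0,*\}$ and $\{1,\dots,m\}$. The *length* of an edge of $G$ is the distance between the labels of its ends. Let $\Phi_j$ be the sum of capacity times length over all edges at stage $j$; this is the potential of [11, 4]. Directly from the definition,
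$$\Phi_2=\kappa(X_1)+\kappa(X_2),\qquad \Phi_m\ge\sum_{i=1}^m\kappa(A_i).\tag{11}$$

Let $j\ge3$, and let $Y$ consist of the vertices of $X_j$ labeled $*$ at stage $j-1$. Labels change exactly on $X_j-Y$, where $0$ becomes $j$ and every other label becomes $*$. We claim that
$$\Phi_j+\kappa(Y)\le\Phi_{j-1}+\kappa(X_j).\tag{12}$$
There are four kinds of edges.

- An edge with no end in $X_j-Y$ keeps its length and contributes equally to $\kappa(Y)$ and $\kappa(X_j)$.
- An edge with both ends in $X_j-Y$ lies in neither cut, and its length does not increase.
- An edge from $X_j-Y$ to $V-X_j$ lies only in the cut of $X_j$, and its length increases by at most one.
- An edge from $X_j-Y$ to $Y$ lies only in the cut of $Y$, and its length decreases by one.

This proves (12). The set $Y$ contains the anchor of $X_j$, and $\emptyset\ne A_j\subseteq X_j-Y$. So (10) and (12) give
$$\Phi_j\le\Phi_{j-1}-\rho(A_j)\qquad(j\ge3).\tag{13}$$
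For $i=1,2$, Lemma 11 and inseparability give $\kappa(X_i)=R(X_i)-\rho(X_i)<K-\rho(A_i)$. Combining this with (9), (11) and (13), we obtain
$$mk\le\sum_{i=1}^m\big(\kappa(A_i)+\rho(A_i)\big)<2K\le2\alpha k.\qquad\square$$

**Theorem 14.** *Undirected source location and local edge-connectivity augmentation, with admissible costs and ratio at most $\alpha$, can be solved with at most $n^{\lceil2\alpha\rceil}$ evaluations of $F$ and $n^{\lceil2\alpha\rceil+O(1)}$ other operations.*

*Proof.* Apply Theorem 6, Lemma 10 and Theorem 13. By Lemma 3 it remains to implement a lowering step at $v$. The new value of $x(v)$ is the larger of $0$ and
$$\max_{X\ni v}\{R(X)-\kappa(X)-x(X-v)\}.$$
Once the vertex or ordered pair attaining $R(X)$ is fixed, this is a minimum cut problem in $G$ with one added vertex representing the supplies. Thus $O(n^2)$ minimum cut computations suffice. □

We note two extensions.

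*Integral augmentation.* Suppose that the data are integral, the edges of positive capacity connect $G$, and the new capacities must be integers. Then $x(V)$ must be even. If $\rho(V)$ is odd, increase this one value by $1$. This preserves supermodularity and the width. The output is now integral with even sum, and Mader's theorem applies without scaling. So Theorem 14 holds for this version too.

*Restricted sites.* Suppose that $x$ must vanish outside a set $T$ with $|T|\ge2$, and that the instance is feasible. The feasible region is the contra-polymatroid on $T$ of $\rho_T(U)=\rho(U\cup(V-T))$. By (2), an inseparable set $U$ of $\rho_T$ lies in one component of $U\cup(V-T)$. A bundle of at least two sets for $\rho_T$ therefore lifts to a bundle for $\rho$ whose private parts each contain some, but not all, of $T$. Hence Theorem 14 holds with the minimum in (4) taken only over such sets. In particular, transit vertices outside $T$ may have demand zero.

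### 5.2 A Matching Lower Bound When $F$ Is Given by an Oracle

**Theorem 15.** *Fix $\alpha\ge1$. For each of the two network problems with admissible costs, every deterministic algorithm needs $\Omega(n^{\lceil2\alpha\rceil})$ evaluations, even if all requirements lie in $[2,2\alpha]$.*

*Proof.* We may assume that $\alpha$ is rational, by decreasing it slightly without changing $\lceil2\alpha\rceil$. For large $n$, put
$$\ell=\lceil2\alpha\rceil-1,\qquad m=\lfloor n/(\ell+1)\rfloor,\qquad M=m^\ell,\qquad \gamma=(2\alpha-\ell)/M^2.$$
Then $0<\gamma M^2\le1$. The network has three kinds of edges.

1. There are $\ell$ internally disjoint paths $s,v_{i,1},\dots,v_{i,m-1},t$ $(i=1,\dots,\ell)$ with unit capacities.
2. Each remaining vertex is joined to $t$ with capacity $\ell+1$. Let $H$ consist of $t$ and these vertices, so that $|H|\ge m$.
3. Put $w(v_{i,j})=m^{i-1}$, $w(t)=M+1$, and $w=0$ elsewhere, so that $w(V)=2M$. Any two vertices $v,v'$ are joined with additional capacity $\gamma w(v)w(v')$.

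The vertex $t$, or the pair $\{s,t\}$, has requirement $2\alpha$. All other requirements equal $2$. We set $f_s=0$, so the constraints of sets containing $s$ can be met at no cost.

A nonempty set that avoids both $s$ and $t$ has cut value at least $2$ and imposes nothing. A set that contains $t$ and avoids $s$ has cut value at least $\ell+1\ge2\alpha$, unless it contains $H$ and cuts each path exactly once. These exceptional sets are
$$X_L=H\cup\{v_{i,j}\mid j>p_i\},\qquad L=\sum_{i=1}^{\ell}p_im^{i-1},\quad 0\le p_i<m.$$
Since $w(V-X_L)=L$, we have $\kappa(X_L)=\ell+\gamma L(2M-L)$. The remaining constraints are therefore
$$x(X_L)\ge y_L:=\gamma(M-L)^2\qquad(L=0,\dots,M-1).\tag{14}$$

Give $v_{i,j}$ the setup cost $jm^{i-1}$ and no other cost. Give each vertex of $H$ the same polygonal cost $f$, with breakpoints $y_L$ and values $f(y_L)=M-L$. Such a function exists because these points lie on the graph of $\sqrt{y/\gamma}$.

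For a feasible $x$, let $p_i$ be the largest $j$ with $x(v_{i,j})>0$, or $0$ if there is none. Let $L$ have these digits. Then (14) gives $x(H)\ge y_L$. As $f$ is nondecreasing and subadditive,
$$F(x)\ge L+f(y_L)=M.$$

For $z\in H$ and $0\le L<M$, define $x^{z,L}$ by placing $2\alpha$ at $s$, one unit at each $v_{i,p_i}$ with $p_i>0$, and $y_L$ at $z$. This vector is feasible. Indeed, if some digit of $L'$ is smaller than the corresponding digit of $L$, then $X_{L'}$ contains a unit supply, and $y_{L'}\le1$. Otherwise $L'\ge L$ and $y_{L'}\le y_L$. The cost of $x^{z,L}$ is $M$, so all these $|H|M$ vectors are optimal.

Among them, the hat at $y_L$ in coordinate $z$ equals $1$ at $x^{z,L}$ and $0$ at the others. If an algorithm makes fewer than $|H|M-1$ queries, the combinations of these hats that vanish at all queries form a space of dimension at least two. One of them has non-constant coefficients, contradicting Lemma 7. Hence at least $m^{\ell+1}-1$ queries are needed. □

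### 5.3 Hardness When $F$ Is Given Explicitly

The growth of the exponent also appears outside the oracle model.

**Theorem 16.** *Source location with pure setup costs is W[1]-hard with parameter $\alpha$. Under the Exponential Time Hypothesis, it has no algorithm with running time $h(\alpha)n^{o(\alpha)}$ for any computable $h$.*

*Proof.* Both statements hold for finding an independent set of size $j$, with parameter $j$ (see [5]). Given a graph $\Gamma$ on $N$ vertices, put $D=(j+1)N$. Give its edges capacity $1$, and join a new vertex $t$ to each $v$ with capacity $D-\deg_\Gamma(v)$. The vertices of $\Gamma$ have demand $D$ and setup cost $1$. The vertex $t$ has demand $jD$ and setup cost $j+1$. The ratio is at most $j$.

If $Z\subseteq V(\Gamma)$ spans $e(Z)$ edges, then
$$\kappa(Z)=D|Z|-2e(Z)\ge jN|Z|.$$
A solution of cost at most $j$ has support $S\subseteq V(\Gamma)$ with $|S|\le j$. The constraint of $V-S$ gives $\kappa(S)\ge jD$. So $S$ is independent and has size $j$.

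Conversely, place $jD$ units at each vertex of such a set $S$. Only nonempty sets $X$ disjoint from $S$ need checking. If $t\in X$, then $V-X$ either equals $S$ or has at least $j+1$ elements, and in both cases $\kappa(X)\ge jD$. If $t\notin X$, then $\kappa(X)=D$ for a singleton, and $\kappa(X)\ge2jN\ge D$ otherwise. □

## 6 Concluding Remarks

For each facet family of a contra-polymatroid, we have determined the worst-case deterministic oracle complexity of minimizing a separable monotone concave function. For undirected source location and augmentation, the exponent is $\lceil2\alpha\rceil$ at ratio $\alpha$. The covering form matters here: a single covering inequality together with upper bounds on the variables already contains the knapsack problem.

Theorem 8 takes the worst case over demands. Particular demands can be much easier, as when all greedy vectors are 0–1 vectors and the cost is effectively linear. It would be interesting to determine the complexity of each individual contra-polymatroid, and to know whether randomization reduces the number of evaluations.
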